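# Does the Order of the Sample Size Matter? A Staircase Law of Robustness and Robust Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of $e^p$ predictors that fits $n$ noisy labels in dimension $d$ needs Lipschitz constant $\Omega(\sqrt{nd/p})$ on isoperimetric data [4], and $\Omega(n^{1/d})$ on arbitrary bounded data [20]. More et al. [13] connect the second law to the robust generalization gap. When $p/n$ is fixed and $n$ is polynomial in $d$, neither bound grows with $n$. We show that the optimal Lipschitz constant does. Let the inputs be Gaussian and let $d^{J-1}\ll n\ll d^J$ for an integer $J$.

i) The smallest Lipschitz constant at which random signs can be interpolated is asymptotic to $\sqrt{Jd}/\Phi^{-1}(1-e^{-p/n})$. Its reciprocal is the largest radius of robust interpolation.

ii) For every sufficiently large fixed $p/n$, we compute the smallest robust generalization gap of a classifier that robustly interpolates label noise. It also jumps at each power of $d$.

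iii) For an arbitrary input distribution, we prove a law of robustness in which a Laplacian eigenvalue of index proportional to $n$ replaces the isoperimetric constant.

## 1 Introduction

Large models can memorize noisy training sets, and laws of robustness describe what this costs in smoothness. Let $p$ be the logarithm of the number of predictors in a model, that is, its description length in nats. Bubeck and Sellke [4] show that fitting below the noise level on isoperimetric data forces $L=\Omega(\sqrt{nd/p})$. Wu et al. [20] show that $L=\Omega(n^{1/d})$ on any bounded domain, whatever the model size. More et al. [13] approach the second law through robust generalization: overfitting forces a gap between robust test and training risk, and Rademacher complexity limits that gap. They note that model size is absent from their bounds, and attribute its appearance elsewhere to isoperimetry.

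Thus one law sees the sample size only through $p/n$. The other sees it only through $n^{1/d}$, which tends to $1$ for polynomial $n$. Together they suggest that a model with a fixed number of bits per sample can be as robust on $d^{10}$ samples as on $\sqrt d$ samples. We ask whether this is so.

We find the exact answer for Gaussian inputs. If $d^{J-1}\ll n\ll d^J$ and $p/n>\log 2$ is fixed, the optimal Lipschitz constant for interpolating random signs is

$$
L\sim\frac{\sqrt{Jd}}{\Phi^{-1}(1-e^{-p/n})}, \tag{1}
$$

where $\Phi$ is the standard normal distribution function. For large $p/n$ this is about $\sqrt{Jnd/(2p)}$. The lower bound covers every architecture and training rule. A union bound over predictors cannot detect the factor $\sqrt J$, because a single linear predictor already fits the sample at the exponential rate corresponding to $J=1$.

Our proof uses generalization to strengthen isoperimetry. We approximate a Lipschitz predictor by a function of finitely many nearly independent Gaussian polynomials. Those of degree below $J$ generalize, so they cannot tell training points from test points. Those of degree at least $J$ move at least $\sqrt J$ times faster than a linear function under attack. Gaussian isoperimetry in the latter variables gives the lower bound, and random polynomials of degree $J$ attain it. The same argument determines the robust test error. So the order of $n$ matters, one power of $d$ at a time.

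## 2 Related Work

### 2.1 Model size and laws of robustness

The law was conjectured for two-layer networks by Bubeck, Li and Nagaraj [3], who also used tensors to build interpolants. Shmalo [18] proves it up to a logarithm for piecewise-linear activations. The universal law [4] has been extended to discontinuous classifiers [2], exponential concentration [16], and heterogeneous mixtures [17]. For Gaussian inputs and fixed $p/n$, these universal bounds give the scale $\sqrt d$, with no dependence on $J$. Our Theorem 1 gives that dependence and the exact constant. Under a Poincaré inequality, [16] gives a law in terms of the first nonzero eigenvalue. Our Theorem 3 replaces it by an eigenvalue of index proportional to $n$.

### 2.2 Interpolation and robust generalization

We use the robust losses of [13]. Their lower bound on the gap estimates the robust test risk by the noise level, and so weakens as the radius grows. Interpolating noise is known to damage robustness [15]. Manoj and Srebro [12] relate the description length of an interpolator to its clean test error. Theorem 2 gives an exact relation between description length and robust test error. Thresholds at $n=d^J$ are familiar from kernel regression [7], where they concern one family of estimators. Here they constrain all models.

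### 2.3 Gaussian polynomials, information and concentration

Lemma 1 belongs to the theory of the fourth moment theorem [14]. Decompositions of polynomials into nearly independent Gaussian pieces are due to De and Servedio [5] and Herry, Malicet and Poly [10]. Lemma 2 adapts this idea and tracks the Lipschitz constant in each piece. The mutual information step follows [19, 21]. Section 5 extends the concentration theorem of Gromov and Milman [9] to higher eigenvalues, using an estimate of Lyons–Zheng type [11]. A different extension, for several sets, appears in [8].

## 3 Model Size and Robust Interpolation

### 3.1 Notation

Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure of $n$ independent samples. For Borel $f:\mathbb R^d\to[-1,1]$, put

$$
\ell_{\rho,f}(x,y)=\sup_{\|x'-x\|_2\le\rho}(f(x')-y)^2,\qquad R_\rho(f)=P\ell_{\rho,f},\qquad \widehat R_\rho(f)=P_n\ell_{\rho,f}.
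$$

The robust gap is $\operatorname{Gap}_\rho=R_\rho-\widehat R_\rho$. The $L$-Lipschitz predictors form the class $\mathcal F_L$. We write $\gamma_d$, or $\gamma$, for the standard Gaussian measure, $\varphi=\Phi'$, and $[t]_M$ for $t$ clipped to $[-M,M]$.

In Sections 3 and 4, $X\sim N(0,I_d/d)$. The label $Y\in\{-1,1\}$ is independent of $X$, with probabilities $q_{-1}=q\in(0,\frac12]$ and $q_1=1-q$. We fix an integer $J\ge1$ and let $n,d\to\infty$.

A **model of rate $b$** is a sequence of finite classes $\mathcal G_d$, fixed before the data are drawn, with $\limsup n^{-1}\log|\mathcal G_d|\le b$. It comes with an arbitrary rule that selects a member from the sample. For $s\ge0$, define

$$
c_s(a)=-\sum_{y=\pm1}q_y\log\Phi(-ya-s),\qquad g_s(a)=\sum_{y=\pm1}q_y\Phi(ya+s),\qquad b_*(s)=\min_{a\in\mathbb R}c_s(a).
$$

Since $\Phi$ is log-concave, $c_s$ is convex. The function $b_*$ increases continuously and strictly from the entropy of $Y$ to infinity. For $q=\frac12$, symmetry gives $b_*(s)=-\log\Phi(-s)$.

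Fix $s>0$. In the lemmas and propositions we multiply the inputs by $\sqrt d$, so that $X\sim\gamma_d$. A **score** is a $\sqrt J$-Lipschitz function $u:\mathbb R^d\to[-2s,2s]$.

### 3.2 The lower bound

An element of the $j$-th Hermite chaos has the form $I_j(T)$, where $T$ is a symmetric $j$-tensor and $\|I_j(T)\|_2^2=j!\|T\|_F^2$. Call an $L^2$-bounded sequence $I_j(T_d)$ **regular** if, for every $0<r<j$, the operator norm of $T_d$ viewed as a $d^r\times d^{j-r}$ matrix tends to zero.

**Lemma 1 (Regular polynomials).** *Let $F_1,\dots,F_N$ be regular sequences of degrees $j_1,\dots,j_N\ge1$, with $\mathbb E F_iF_l\to\delta_{il}$. Then $\langle\nabla F_i,\nabla F_l\rangle\to j_i\delta_{il}$ in $L^2$, and $(F_1,\dots,F_N)$ converges in law to $\gamma_N$.*

**Lemma 2 (Reduction to finitely many Gaussians).** *Let $u_d$ be uniformly bounded and $\sqrt J$-Lipschitz, and let $\eta>0$. Along a subsequence, there are polynomial maps $F_d=(F_d^{\rm lo},F_d^{\rm hi})$, with fixed numbers of coordinates, and a bounded continuous function $\Psi(z,w)$ such that:*

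*(a) $F_d$ converges in law to a standard Gaussian, and the coordinates of $F_d^{\rm lo}$ have degree less than $J$;*

*(b) $\limsup\|u_d-\Psi(F_d)\|_{L^2(\gamma_d)}\le\eta$;*

*(c) $\Psi(z,\cdot)$ is $1$-Lipschitz for every $z$.*

Both lemmas are proved in Appendix A. The gain is in (c), where the Lipschitz constant drops from $\sqrt J$ to $1$. We next show that the variables $z$ cannot help with memorization.

**Definition 1 (Flat measures).** Let $\operatorname{disc}_m(\nu)=\sup_C|\nu(C)-\gamma_d(C)|$, where $C$ ranges over intersections of $m$ sets $\{Q\le0\}$ with $Q$ a polynomial of degree less than $J$. A sequence $\nu_d$ is **$J$-flat** if $\operatorname{disc}_m(\nu_d)\to0$ for every $m$.

**Lemma 3 (Training points seen through the model).** *Assume $n/d^{J-1}\to\infty$. Let $\hat u$ be selected by a rate-$b$ model of scores, with*

$$
\mathbb E\,P_n(s-y\hat u(x))_+\to0. \tag{2}
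$$

*For each $\theta\ge0$, there are deterministic scores $u_d$ and $J$-flat sequences of probability measures $\nu_{d,y}$, $y=\pm1$, such that $\int(s-yu_d)_+\,d\nu_{d,y}\to0$ and*

$$
\sum_y q_y\operatorname{KL}(\nu_{d,y}\|\gamma_d)+\theta P(Yu_d(X)<s)\le b+\theta\,\mathbb E P(Y\hat u(X)<s)+o(1). \tag{3}
$$

*Proof.* Let $\mathbf Y$ be the label vector. Let $P_{n,y}$ be the empirical measure of the $n_y$ inputs with label $y$, and put $\nu_y=\mathbb E[P_{n,y}\mid\hat u,\mathbf Y]$. If $n_y=0$, put $\nu_y=\gamma_d$. Convexity of relative entropy and independence of the inputs give

$$
\mathbb E\sum_y n_y\operatorname{KL}(\nu_y\|\gamma_d)\le\sum_i I(X_i;\hat u\mid\mathbf Y)\le I(X_1,\dots,X_n;\hat u\mid\mathbf Y)\le\log|\mathcal G_d|.
$$

The sets in Definition 1 have VC dimension $O_{m,J}(d^{J-1})$. Jensen's inequality and the VC bound therefore give, for $n_y\ge1$,

$$
\mathbb E[\operatorname{disc}_m(\nu_y)\mid\mathbf Y]\le\mathbb E[\operatorname{disc}_m(P_{n,y})\mid\mathbf Y]\le C_{m,J}\sqrt{d^{J-1}/n_y}.
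$$

Together with (2), this shows that the three quantities

$$
|n_y/n-q_y|,\qquad \sum_m2^{-m}\operatorname{disc}_m(\nu_y),\qquad \int(s-y\hat u)_+\,d\nu_y
$$

tend to zero in probability. They are thus uniformly $o(1)$ on an event $E_d$ of probability $1-o(1)$. The variable

$$
V=\sum_y\frac{n_y}{n}\operatorname{KL}(\nu_y\|\gamma_d)+\theta P(Y\hat u(X)<s)
$$

is nonnegative, so some outcome in $E_d$ has $V\le\mathbb EV/\Pr(E_d)$. Take the values of $\hat u$ and $\nu_y$ at that outcome. ∎

**Proposition 1 (Size and test error of an interpolator).** *Under the hypotheses of Lemma 3, for every $\theta\ge0$,*

$$
b+\theta\liminf\mathbb E P(Y\hat u(X)<s)\ \ge\ \min_a\{c_s(a)+\theta g_s(a)\}. \tag{4}
$$

*Proof.* Pass to a subsequence attaining the lower limit. Take $u_d,\nu_{d,y}$ from Lemma 3, and apply Lemma 2 with accuracy $\eta$. The entropies in (3) are bounded, and every event $E$ satisfies

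$$
\nu_{d,y}(E)\le\frac{\operatorname{KL}(\nu_{d,y}\|\gamma_d)+\log2}{\log(1/\gamma_d(E))}. \tag{5}
$$

Hence the laws of $F_d$ under $\nu_{d,y}$ are tight. Pass to limits $\pi_y$.

By flatness, the $z$-marginal of each $\pi_y$ is standard Gaussian. Let $\pi_{y,z}$ be the conditional law of $w$. The chain rule, lower semicontinuity and data processing give

$$
\int\operatorname{KL}(\pi_{y,z}\|\gamma)\,d\gamma(z)=\operatorname{KL}(\pi_y\|\gamma)\le\liminf\operatorname{KL}(\nu_{d,y}\|\gamma_d). \tag{6}
$$

Fix $0<t<s$. Write $o_\eta(1)$ for a quantity that vanishes as $\eta\to0$. The event $|u_d-\Psi(F_d)|>(s-t)/2$ has limiting mass $o_\eta(1)$ under $\gamma_d$, and by (5) also under $\nu_{d,y}$. Moreover, $\nu_{d,y}(yu_d<(s+t)/2)\to0$. Since $\{y\Psi<t\}$ is open,

$$
\pi_y(y\Psi<t)=o_\eta(1),\qquad \gamma(y\Psi<t)\le\liminf\gamma_d(yu_d<s)+o_\eta(1). \tag{7}
$$

Now fix $z$, and put $a(z)=\Phi^{-1}(\gamma\{w:\Psi(z,w)\le0\})\in[-\infty,\infty]$. The Gaussian isoperimetric inequality says that the open $t$-neighbourhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+t)$. Apply it to $\{\Psi(z,\cdot)\le0\}$ and to its complement. By Lemma 2(c),

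$$
\alpha_y(z):=\gamma\{w:y\Psi(z,w)\ge t\}\le\Phi(-ya(z)-t).
$$

For $\beta>0$, the variational formula for relative entropy, with test function $-\beta\mathbf 1\{y\Psi<t\}$, gives

$$
\operatorname{KL}(\pi_{y,z}\|\gamma)+\beta\,\pi_{y,z}(y\Psi<t)\ge-\log(\alpha_y(z)+e^{-\beta}).
$$

Add $\theta(1-\alpha_y(z))$ to both sides, average with weights $q_y$, and integrate over $z$. By (3), (6) and (7), the left side of (4) is at least

$$
\min_{a\in[-\infty,\infty]}\sum_yq_y\Big[-\log\big(\Phi(-ya-t)+e^{-\beta}\big)+\theta\,\Phi(ya+t)\Big]-o_\eta(1).
$$

Let $\eta\to0$, and then let $t\uparrow s$ and $\beta\uparrow\infty$. The functions being minimized are continuous on a compact set and increase to $c_s+\theta g_s$, so their minima converge to its minimum. ∎

The argument also has a purely geometric consequence. Sets that low-degree polynomials cannot detect expand at least $\sqrt J$ times faster than half-spaces.

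**Corollary 1 (Isoperimetry for flat sets).** *Suppose $\gamma_d(A_d)\to\alpha\in(0,1)$ and $\gamma_d(\cdot\mid A_d)$ is $J$-flat. For fixed $r>0$, the $r$-neighbourhood of $A_d$ has measure at least $\Phi(\Phi^{-1}(\alpha)+\sqrt J\,r)-o(1)$.*

*Proof.* Along any subsequence, apply Lemma 2 to $u_d=\sqrt J\min\{\operatorname{dist}(\cdot,A_d),r\}$. A limit law $\pi$ of $F_d$ under $\gamma_d(\cdot\mid A_d)$ has Gaussian $z$-marginal and satisfies $\alpha\pi\le\gamma$. Hence $\alpha\pi_z\le\gamma$ for almost every $z$.

For small fixed $\tau>0$, (b) gives $\pi(\Psi>\tau)=o_\eta(1)$. So $\gamma\{\Psi(z,\cdot)\le\tau\}\ge\alpha-o_\eta(1)$ outside a set of $z$ of measure $o_\eta(1)$. Isoperimetry in $w$ yields

$$
\gamma(\Psi<\sqrt J\,r-\tau)\ge\Phi(\Phi^{-1}(\alpha)+\sqrt J\,r-2\tau)-o_\eta(1).
$$

By (b), the same bound holds for $\liminf\gamma_d(u_d<\sqrt J\,r)$. Let $\eta\to0$ and then $\tau\to0$. ∎

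## 4 Exact Lipschitz Scaling and Robust Generalization

We now match Proposition 1 with a construction.

**Proposition 2 (Random polynomials attain the bound).** *Assume $n/d^J\to0$. Let $a\in\mathbb R$ and $s'>s$ satisfy $c_{s'}(a)<b$. There is a rate-$b$ model of scores such that*

$$
\mathbb E P_n(y\hat u(x)\le s)\to0,\qquad \max_{u\in\mathcal G_d}P(Yu(X)\le s)\le g_{s'}(a)+o(1).
$$

*Proof.* Let $m=\lfloor d/J\rfloor$, and let $x^{(1)},\dots,x^{(J)}\in\mathbb R^m$ be disjoint blocks of coordinates. Put

$$
\phi(x)=m^{-J/2}\,x^{(1)}\otimes\cdots\otimes x^{(J)},\qquad G_T(x)=\langle T,\phi(x)\rangle.
$$

Independently of the sample, draw $\lfloor e^{bn}\rfloor$ tensors $T$ with independent standard Gaussian entries.

*Step 1: all the polynomials are regular.* Choose $\delta=\delta_d\to0$ with $\delta^2m\to\infty$ and $\delta^2m^J/n\to\infty$. Call $T$ good if $|\|T\|_F-m^{J/2}|\le\delta m^{J/2}$ and every proper unfolding of $T$ into a matrix has operator norm at most $\delta m^{J/2}$. Each such unfolding has expected norm at most $2m^{(J-1)/2}$. By Gaussian concentration, $T$ fails to be good with probability at most $C_Je^{-c\delta^2m^J}=e^{-\omega(n)}$. So all the tensors are good with probability $1-o(1)$.

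The polynomial $G_T$ lies in the $J$-th chaos and has norm $m^{-J/2}\|T\|_F$. Each flattening of its symmetric tensor is an average of zero-padded unfoldings of $m^{-J/2}T$. Thus every sequence of good tensors gives a regular sequence. By Lemma 1, uniformly over good $T$, the law of $G_T$ tends to $N(0,1)$, and $Q=\|\nabla G_T\|^2-J$ tends to zero in $L^2$.

*Step 2: a global Lipschitz bound.* Fix $\epsilon>0$ with $(1+\epsilon)s<s'$. Taylor's formula and the Hermite expansion give

$$
\sup_{\|v\|\le4s}|Q(x+v)|\le\sum_{k\le2J}\frac{(4s)^k}{k!}\|\nabla^kQ(x)\|_F,\qquad \mathbb E\|\nabla^kQ\|_F^2\le(2J)^k\|Q\|_2^2.
$$

Let $\Omega_T$ be the set of $x$ such that $\|\nabla G_T\|\le(1+\epsilon)\sqrt J$ throughout the ball of radius $4s$ about $x$. These estimates show that $\gamma_d(\Omega_T)=1-o(1)$, uniformly over good $T$.

The function $[(G_T-a)/(1+\epsilon)]_{2s}$ is $\sqrt J$-Lipschitz on $\Omega_T$. For points within distance $4s$, integrate along the segment. For other pairs, use the bound on its range. By McShane's theorem and clipping, it extends to a score $u_T$. On $\Omega_T$,

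$$
y(G_T-a)>(1+\epsilon)s\quad\Longrightarrow\quad yu_T>s. \tag{8}
$$

This proves the claimed population bound.

*Step 3: some polynomial fits the sample.* Let $K_{il}=\langle\phi(X_i),\phi(X_l)\rangle$. We have $\mathbb E\phi(X)=0$, $\mathbb EK_{il}^2=m^{-J}$ for $i\ne l$, and $\mathbb E(K_{ii}-1)^2=(1+2/m)^J-1$. Therefore

$$
\mathbb E(K-I)^2=\kappa I,\qquad \kappa=(n-1)m^{-J}+(1+2/m)^J-1\to0.
$$

Given the sample, $(G_T(X_i))_{i\le n}$ has the law of $K^{1/2}Z$ with $Z\sim\gamma_n$. Consider the event

$$
E=\{Y_i(Z_i-a)\ge s'\text{ for all }i\}.
$$

With probability $1-o(1)$ over the labels, $E$ has probability $\exp(-nc_{s'}(a)+o(n))$.

Let $Z^*$ have the law of $Z$ given $E$ and the labels. It is independent of the inputs, and $\mathbb E\|Z^*\|^2=O(n)$. Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$,

$$
\mathbb E\|(K^{1/2}-I)Z^*\|^2\le\mathbb E\|(K-I)Z^*\|^2=O(\kappa n).
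$$

By Markov's inequality, with probability $1-o(1)$ over the sample, the bound $\|K^{1/2}Z^*-Z^*\|^2\le\sqrt\kappa\,n$ has conditional probability at least $\frac12$.

For such a sample, one random tensor satisfies the premise of (8) at all but $O(\sqrt\kappa\,n)$ training points with probability at least $\exp(-nc_{s'}(a)+o(n))$. Because $b>c_{s'}(a)$, one of our tensors does so with probability $1-o(1)$.

*Step 4: few training points are exceptional.* Fix $\zeta>0$. For a good $T$, the probability that at least $\zeta n$ inputs miss $\Omega_T$ is at most $2^n\gamma_d(\Omega_T^c)^{\zeta n}=e^{-\omega(n)}$. A union bound covers all the tensors.

Thus $\min_TP_n(yu_T\le s)\to0$ in probability, jointly over tensors and sample. By averaging, some deterministic sequence of lists of good tensors has the same property. ∎

We return to the scaling $X\sim N(0,I_d/d)$.

**Theorem 1 (Staircase law of robustness).** *Assume $n/d^{J-1}\to\infty$ and $n/d^J\to0$. Fix $s>0$, and put*

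$$
\rho=\frac{s}{\sqrt{Jd}},\qquad L=\frac{\sqrt{Jd}}{s}.
$$

*For models of rate $b$, each of the following is possible if $b>b_*(s)$ and impossible if $b<b_*(s)$:*

*(i) $\mathbb E\widehat R_0(\hat f)\to0$, with predictors in $\mathcal F_L$;*

*(ii) $\mathbb E\widehat R_\rho(\hat f)\to0$, with arbitrary predictors.*

*In particular, for $b>b_*(0)$, the optimal Lipschitz constant is asymptotic to $\sqrt{Jd}/b_*^{-1}(b)$. For $q=\frac12$ this is (1).*

*Proof.* After multiplying the inputs by $\sqrt d$, the radius is $s/\sqrt J$ and the Lipschitz constant is $\sqrt J/s$.

Suppose (i) holds. Then $u=sf$ is a score, and $(s-yu)_+=s|f-y|$. So (2) holds by Cauchy–Schwarz.

Suppose (ii) holds. The signed distance to a subset of $\mathbb R^d$ is $1$-Lipschitz, so

$$
u(x)=\Big[\sqrt J\,\big(\operatorname{dist}(x,\{f\le0\})-\operatorname{dist}(x,\{f>0\})\big)\Big]_{2s}
$$

is a score. It is constant if either set is empty. When $yu(x)<s$, some point within the attack radius has $yf\le0$. Hence

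$$
\ell_{\rho,f}\ge\mathbf 1\{yu<s\},\qquad\text{and}\qquad \ell_{\rho,f}\ge4\cdot\mathbf 1\{yu<s\}\ \text{ if $f$ is $\{\pm1\}$-valued}. \tag{9}
$$

Since $(s-yu)_+\le3s\,\mathbf 1\{yu<s\}$, (2) holds again. In both cases, Proposition 1 with $\theta=0$ gives $b\ge b_*(s)$.

Conversely, if $b>b_*(s)$, choose $a$ and $s'>s$ with $c_{s'}(a)<b$, and apply Proposition 2. Wherever $yu>s$, the predictor $[u/s]_1$ has zero clean loss, and the classifier $\operatorname{sign}u$ has zero robust loss. These give (i) and (ii). ∎

For $q<\frac12$, the labels are a noisy copy of the constant $1$. That target has robust classification error $q$ at every radius, so any additional error is the price of memorizing the noise. For $\{\pm1\}$-valued predictors, $R_\rho$ is four times the robust classification error.

**Theorem 2 (Exact robust gap of interpolation).** *In the setting of Theorem 1, let $q<\frac12$. There is $b_0=b_0(q,s)$ such that the following holds for $b\ge b_0$. Let $a_b$ be the smaller solution of $c_s(a)=b$. Over all rate-$b$ models of $\{\pm1\}$-valued predictors with $\mathbb E\widehat R_\rho(\hat f)\to0$,*

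$$
\inf\ \liminf_{d\to\infty}\ \mathbb E\operatorname{Gap}_\rho(\hat f)=4\big[(1-q)\Phi(s+a_b)+q\Phi(s-a_b)\big].
$$

*The same holds with $\limsup$ in place of $\liminf$.*

*Proof.* The right side is $4g_s(a_b)$. For the upper bound, use the classifiers $\operatorname{sign}u$ from Proposition 2. Let $s'\downarrow s$ and then $a\downarrow a_b$.

For the lower bound, by (9) and Proposition 1, it suffices to find $\theta>0$ such that $a_b$ minimizes $g_s+c_s/\theta$. We have

$$
g_s'(a)=(1-q)\varphi(a+s)-q\varphi(a-s),\qquad \frac{\varphi(a-s)}{\varphi(a+s)}=e^{2as}.
$$

Hence $g_s$ is increasing and convex on some half-line $(-\infty,a_0]$. Also $a_b\to-\infty$ as $b\to\infty$.

For large $b$, put $\theta=-c_s'(a_b)/g_s'(a_b)>0$. By convexity, $a_b$ minimizes $g_s+c_s/\theta$ on this half-line. The minimum is

$$
g_s(a_b)+\frac{c_s(a_b)\,g_s'(a_b)}{|c_s'(a_b)|}.
$$

It tends to $q$ as $b\to\infty$, because $c_s$ grows quadratically, $|c_s'|$ tends to infinity, and $g_s'$ has Gaussian decay. For $a\ge a_0$, on the other hand,

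$$
g_s(a)+c_s(a)/\theta\ge g_0(a)\ge q+(1-2q)\Phi(a_0).
$$

So $a_b$ is a global minimizer for all sufficiently large $b$. ∎

**Remark 1 (The excess error).** As $b\to\infty$, we have $\Phi(a_b-s)\sim e^{-b/q}$. Mills' ratio then gives

$$
g_s(a_b)-q\sim(1-q)\exp\Big(-\big(\sqrt{b/q}-\rho\sqrt{2Jd}\big)^2\Big).
$$

At a fixed radius and a fixed large $p/n$, each further power of $d$ in the sample size raises the best robust test error available to an interpolator.

## 5 Lipschitz Scaling for Arbitrary Distributions

The number $Jd$ is the $n$-th eigenvalue of the Laplacian associated with $N(0,I_d/d)$. We now show that high eigenvalues give a law of robustness for any input law $\mu$, with no isoperimetric assumption.

Let $\mathcal E(v)=\int|\nabla v|^2d\mu$, where for singular $\mu$ the gradient is the minimal relaxed gradient. For every Borel probability measure on $\mathbb R^d$, this is a strongly local Dirichlet form, and bounded $L$-Lipschitz functions satisfy $|\nabla v|\le L$ [1, 6]. Let $H_t$ be its semigroup and $0=\lambda_0\le\lambda_1\le\cdots$ its min–max values. Labels may now have any conditional law on $[-1,1]$. Put $\sigma^2=\mathbb E\operatorname{Var}(Y\mid X)$, and write $\mathfrak R_n$ for expected Rademacher complexity.

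**Theorem 3 (Spectral law of robustness).** *Let $\mathcal G\subseteq\mathcal F_L$ satisfy $\log|\mathcal G|\le p$, where $p\ge1$. For every $\rho\ge0$ and every $k$ with $0<\lambda_k<\infty$,*

$$
\mathbb E\max_{f\in\mathcal G}\operatorname{Gap}_\rho(f)\le C\left[\sqrt{\frac kn}+\frac{L}{\sqrt{\lambda_k}}\left(\sqrt{\frac pn}+\frac pn\right)\right]. \tag{10}
$$

*If also $\mathbb E\min_{f\in\mathcal G}\widehat R_0(f)\le\sigma^2-\varepsilon$ with $\varepsilon>0$, and $k\le c\varepsilon^2n$, then*

$$
L\ge c\,\varepsilon\sqrt{\lambda_k}\,\min\big\{\sqrt{n/p},\,n/p\big\}.
$$

*The constants $c,C>0$ are absolute.*

*Proof.* We use the envelope reduction of [13]. The supremum $f_\rho^+$ and infimum $f_\rho^-$ of $f$ over attack balls belong to $\mathcal F_L$, and $\ell_{\rho,f}=\max_\pm(f_\rho^\pm-y)^2$. Symmetrization and contraction bound the left side of (10) by $8\sum_\pm\mathfrak R_n(\{f_\rho^\pm:f\in\mathcal G\})$. It therefore suffices to bound $\mathfrak R_n(\mathcal G)$ for an arbitrary class as in the statement.

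Fix $f\in\mathcal G$. Let $v$ be a probability density bounded away from zero and infinity, and put $v_r=H_rv$. The entropy $\int v_r\log v_r\,d\mu$ decreases at rate $\int|\nabla v_r|^2/v_r\,d\mu$. Two applications of Cauchy–Schwarz give

$$
\int(f-H_tf)v\,d\mu=\int_0^t\mathcal E(f,v_r)\,dr\le L\Big(t\int v\log v\,d\mu\Big)^{1/2}.
$$

By approximation, this holds for the normalized indicators of $\{\pm(f-H_tf)>x\}$. Thus

$$
\mu(|f-H_tf|>x)\le2e^{-x^2/(L^2t)}. \tag{11}
$$

Put $\tau=L/\sqrt{\lambda_k}$, which we may assume positive. Let $\Pi$ be the spectral projection onto $[0,\lambda_k)$. It has rank at most $k$, and $\|(I-\Pi)H_tf\|_2\le\tau e^{-t\lambda_k}$.

Let $m\ge0$ be the least integer with $2^m\tau\ge1$. Set $h_j=\Pi H_{2^j/\lambda_k}f$ for $0\le j<m$, and $h_m=0$. By (11) and Chebyshev's inequality,

$$
\mu(|f-h_j|>2^{j+1}\tau)\le3e^{-2^j}.
$$

For $j=m$ the event is empty. Define

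$$
h_f=\sum_{j<m}[h_j-h_{j+1}]_{6\cdot2^j\tau}.
$$

If $|f-h_j|\le2^{j+1}\tau$ for all $i\le j\le m$, the terms with $j\ge i$ are unclipped and sum to $h_i$. In that case $|f-h_f|\le8\cdot2^i\tau$. Consequently, for all $i\ge0$,

$$
\mu(|f-h_f|>8\cdot2^i\tau)\le6e^{-2^i}.
$$

Each $f-h_f$ therefore has subexponential norm $O(\tau)$. By Bernstein's maximal inequality, these at most $e^p$ functions have Rademacher complexity $O(\tau(\sqrt{p/n}+p/n))$.

The $j$-th summand of $h_f$ is a clipped element of the fixed space $\operatorname{range}\Pi$. Such functions have pseudo-dimension at most $k$, and hence complexity $O(2^j\tau\sqrt{k/n})$. Since $\sum_{j<m}2^j\tau\le2$, (10) follows. For the last claim, take $\rho=0$ and use $R_0(f)\ge\sigma^2$. ∎

**The two laws at a fixed size per sample.** Take $p\asymp n$ and $k\asymp n$. For the uniform law on a cube of fixed dimension, $\sqrt{\lambda_k}\asymp n^{1/d}$, which is the order in [13, 20]. For $N(0,I_d/d)$, the eigenvalue $jd$ has multiplicity $\binom{d+j-1}{j}$. So $\sqrt{\lambda_k}=\sqrt{Jd}$ in the regime of Theorem 1, and that theorem shows this order is attained.

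## 6 Discussion

At a fixed description length per sample, the optimal Lipschitz constant, interpolation radius and robust gap all depend on the polynomial order of the sample size. Passing from $n\ll d$ to $d^{J-1}\ll n\ll d^J$ has exactly the effect of multiplying the attack radius by $\sqrt J$. As the sample grows, more smooth features generalize, and memorization must use rougher ones.

The exact results assume Gaussian inputs, labels independent of the inputs, and fixed $p/n$. They concern description length, so models with real parameters must first be discretized. Our construction also uses exhaustive search.

Three cases remain open. At $n\asymp d^J$, our bounds only place the optimal Lipschitz constant between steps $J$ and $J+1$. For $b<b_0$, Propositions 1 and 2 bound the robust gap but need not agree. Finally, Lemma 2 is qualitative, so we do not know how fast $p/n$ may grow before the staircase changes.

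## Appendix A. Technical Proofs

We use two standard facts about Gaussian polynomials [14]. By hypercontractivity, $\|FG\|_2\le C_k\|F\|_2\|G\|_2$ for polynomials of degree at most $k$, uniformly in the dimension. The product formula states that

$$
I_j(T)I_k(T')=\sum_{r=0}^{j\wedge k}r!\binom jr\binom kr I_{j+k-2r}(T\,\widetilde\otimes_r\,T'),
$$

where $\widetilde\otimes_r$ contracts $r$ indices and then symmetrizes.

**Proof of Lemma 1.** Applying the product formula to partial derivatives expresses $\langle\nabla I_j(T),\nabla I_k(T')\rangle$ as a fixed linear combination of the terms $I_{j+k-2r}(T\widetilde\otimes_rT')$, for $1\le r\le j\wedge k$.

Before symmetrization, each contraction is a product of two flattenings. Its Frobenius norm is at most the operator norm of either factor times the Frobenius norm of the other. By regularity, it tends to zero unless $r=j=k$. That remaining term is the constant $j\,\mathbb E[I_j(T)I_j(T')]$. This proves the first claim.

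Write $F=(F_1,\dots,F_N)$. Let $\psi\in C_c^\infty(\mathbb R^N)$, and let $v=v_d$ be uniformly bounded Lipschitz functions. Since $\langle x,\nabla F_i\rangle-\Delta F_i=j_iF_i$, Gaussian integration by parts and the first claim give

$$
\mathbb E\big[\psi(F)\langle\nabla v,\nabla F_i\rangle\big]=j_i\,\mathbb E\big[v\,(F_i\psi(F)-\partial_i\psi(F))\big]+o(1). \tag{12}
$$

The laws of $F$ are tight. Taking $v=1$ shows that every limit law satisfies $\mathbb E[Z_i\psi(Z)]=\mathbb E[\partial_i\psi(Z)]$ for all $i$ and $\psi$. These identities characterize $\gamma_N$. The proof applies equally to limits along an ultrafilter. ∎

**Proof of Lemma 2.** Take all limits along a fixed free ultrafilter on the dimensions. Let $\mathcal H_k$ be the Hilbert ultraproduct of the $k$-th chaoses. Its elements are $L^2$-bounded sequences modulo null sequences, with inner product $\lim\mathbb E F_dG_d$.

For $k\ge1$, let $\mathcal V_k\subseteq\mathcal H_k$ be the orthogonal complement of the degree-$k$ components of all products $FG$, where $F\in\mathcal H_r$, $G\in\mathcal H_{k-r}$ and $0<r<k$.

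*Step 1: elements of $\mathcal V_k$ are regular.* For symmetric tensors $A,A'$, the product formula gives

$$
\mathbb E[I_k(T)I_r(A)I_{k-r}(A')]=k!\,\langle T,A\otimes A'\rangle.
$$

In each dimension, choose unit tensors $A,A'$ attaining the operator norm of the $r$-th flattening of $T$. They can be taken symmetric because $T$ is. For an element of $\mathcal V_k$, the left side tends to zero, and hence so does that norm.

*Step 2: these elements generate the chaoses.* Give $\mathcal V_j$ weight $j$. We claim that each element of $\mathcal H_k$ is an $L^2$ limit of polynomials of weighted degree at most $k$ in elements of $\mathcal V_1,\dots,\mathcal V_k$.

This is clear for $k=0$. By the definition of $\mathcal V_k$, the inductive step only requires us to approximate the degree-$k$ component of a product $FG$ as above. That component is $FG$ minus an element of $\bigoplus_{j<k}\mathcal H_j$. The induction hypothesis applies to this element and to both factors. Hypercontractivity lets us multiply the approximations to the factors. This proves the claim.

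*Step 3: approximation of $u_d$.* Since $\mathbb E\|\nabla u_d\|^2\le J$, the Hermite components of $u_d$ above degree $k$ have total squared norm at most $J/k$. By Step 2, there are finitely many $F_i\in\mathcal V_{j_i}$ and a polynomial $Q$ with

$$
\lim\|u_d-Q(F_1,\dots,F_N)\|_2\le\eta.
$$

We may take the $F_i$ orthonormal, by changing basis within each $\mathcal V_j$. Let $F^{\rm lo}$ consist of those with $j_i<J$, and $F^{\rm hi}$ of the rest. Lemma 1 gives (a).

Let $(U,Z)$ have the limit law of $(u_d,F)$, and put $\Psi(\xi)=\mathbb E[U\mid Z=\xi]$. This function is bounded. By optimality of conditional expectation and the portmanteau theorem,

$$
\mathbb E(U-\Psi(Z))^2\le\mathbb E(U-Q(Z))^2\le\eta^2. \tag{13}
$$

*Step 4: the Lipschitz constant of $\Psi$.* Let $\psi=(\psi_1,\dots,\psi_N)$ be a smooth, compactly supported vector field, and put

$$
W_d=\sum_i\psi_i(F)\frac{\nabla F_i}{\sqrt{j_i}}.
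$$

By Lemma 1, $\|W_d\|^2-\|\psi(F)\|^2\to0$ in $L^2$. Apply (12) with $v=u_d$ and test function $\psi_i/\sqrt{j_i}$, and sum over $i$. This gives

$$
\sum_i\sqrt{j_i}\int\Psi\,(\xi_i\psi_i-\partial_i\psi_i)\,d\gamma_N=\lim\mathbb E\langle\nabla u_d,W_d\rangle\le\sqrt J\int\|\psi\|\,d\gamma_N.
$$

The left side pairs the distribution $(\sqrt{j_i}\,\partial_i\Psi)_i$ with $\psi$ times the Gaussian density. By duality, this distribution is a bounded vector field, and

$$
\sum_i j_i(\partial_i\Psi)^2\le J\quad\text{almost everywhere}.
$$

So $\Psi$ has a Lipschitz version. This version is $1$-Lipschitz jointly in the coordinates with $j_i\ge J$, which is (c). Since it is bounded and continuous, (13) gives (b).

Finally, (a) and (b) involve only countably many real limits, so they also hold along an ordinary subsequence. ∎
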